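\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{L-Shapley Revisited:\\ A Short Proof of a Sharp Approximation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error made when the Shapley value of a feature is computed from its graph neighborhood alone. Chen, Song, Wainwright and Jordan proved that this estimate, called L-Shapley, has expected error at most $4\eps$, where $\eps$ bounds the absolute conditional mutual information between the feature and distant features. We prove their theorem, with the same hypotheses and constant, in two paragraphs. The proof uses Bayes' rule and one random ordering of the features, and needs no binomial identity or case analysis. We also show that the constant $4$ is optimal. The companion bound for C-Shapley is false with the original coefficients; we prove a corrected version by the same method.
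\end{abstract}

\section{Introduction}

A prediction made by a black-box model is often explained by giving each input feature a score. The Shapley value~\cite{shapley} is a standard choice of score~\cite{strumbelj,lundberg}, but its definition involves every subset of the features. When the features are words in a sentence or pixels in an image, it is natural to save computation by using only the subsets that lie near the feature being scored.

Chen, Song, Wainwright and Jordan~\cite{chen} developed this idea into two estimates, L-Shapley and C-Shapley. Their main theorem~\cite[Theorem~1]{chen} bounds the error of L-Shapley under an approximate Markov condition. Its proof derives a summation formula for reciprocal binomial coefficients from generating functions, and uses the formula to regroup the Shapley sum. It then rearranges a ratio of eight joint probabilities. This settles a special case, and the argument is applied twice to reach the general one.

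In this paper, we give a proof that rests on two observations. First, Bayes' rule expresses the marginal contribution of a feature through the conditional law of that feature, and this law is exactly what the Markov condition controls. Second, a uniformly random ordering of the features stays uniform on any subset, so the exact and local scores are averages over the same random ordering. Both tools are classical, and the second was recently applied to a local Shapley value in data valuation by Yang et al.~\cite{yang}. Together they prove the whole theorem with no sum to evaluate. They also lead to an example showing that its constant is optimal, and to a repair of the C-Shapley bound~\cite[Theorem~2]{chen}, which does not hold as stated.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:methods} recalls the two estimates. Section~\ref{sec:properties} states the results and compares them with earlier work, and Section~\ref{sec:discussion} concludes. The proofs are in Appendix~\ref{app:proofs}. The short proof occupies Appendix~\ref{app:local} and uses none of the other results.

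\section{Background and preliminaries}
\label{sec:background}

The setting is that of~\cite{chen}.

\subsection{Importance of a feature subset}

Let $X=(X_1,\dots,X_d)$ be a random feature vector, and let the response $Y$ be drawn from the model's conditional distribution given $X$. For $T\subseteq[d]=\{1,\dots,d\}$, write $X_T=(X_j)_{j\in T}$. The letter $p$ denotes the conditional mass functions or densities of the joint law of $(X,Y)$. We always evaluate them at the random point $(X,Y)$, where they are almost surely positive and finite. The \emph{importance score} of $T$ is
\[
v_X(T):=\E\bigl[\log p(Y\mid X_T)\bigm| X\bigr].
\]
These scores are assumed finite, so that Shapley values are defined; this is automatic when $Y$ takes finitely many values. For a function $F$ of $(X,Y)$, we put $\norm{F}:=\E|F|$.

\subsection{Shapley value of a feature}

Fix a feature $i$ throughout. Its \emph{marginal contribution} to a set $B\subseteq[d]\setminus\{i\}$ is
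\[
\Delta(B):=v_X(B\cup\{i\})-v_X(B),
\]
which is written $m_X(B\cup\{i\},i)$ in~\cite{chen}. For a set $T$ containing $i$, define
\begin{equation}\label{eq:shapley}
\phi^T:=\frac1{|T|}\sum_{B\subseteq T\setminus\{i\}}\binom{|T|-1}{|B|}^{-1}\Delta(B).
\end{equation}
Thus $\phi^T$ is the mean of $\Delta(B)$ when a size is drawn uniformly from $\{0,\dots,|T|-1\}$, and $B$ is then drawn uniformly among the subsets of $T\setminus\{i\}$ of that size. The \emph{Shapley value} of $i$ is $\phi_X(i):=\phi^{[d]}$.

\section{Methods}
\label{sec:methods}

Suppose now that the features are the nodes of a connected graph $G$. Fix an order $k$, and let $N=\mathcal N_k(i)$ be the set of nodes within graph distance $k$ of $i$.

\subsection{Local Shapley}

The first estimate discards all features outside $N$.

\begin{definition}[\cite{chen}]
The \emph{L-Shapley estimate of order $k$} is $\hat\phi_X^k(i):=\phi^N$.
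\end{definition}

\subsection{Connected Shapley}

The second estimate keeps only the family $\mathcal C$ of connected subsets of $N$ that contain $i$. We need both its original form and a reweighted one.

\begin{definition}
For $U\in\mathcal C$, let $b(U)$ be the number of nodes of $N\setminus U$ adjacent to $U$. The \emph{C-Shapley estimate} of~\cite{chen} and the \emph{corrected C-Shapley estimate} are, respectively,
\begin{align}
\tilde\phi_X^k(i)&:=\sum_{U\in\mathcal C}\frac{2}{|U|(|U|+1)(|U|+2)}\,\Delta(U\setminus\{i\}),\label{eq:original}\\
\psi_X^k(i)&:=\sum_{U\in\mathcal C}\frac{(|U|-1)!\,b(U)!}{(|U|+b(U))!}\,\Delta(U\setminus\{i\}).\label{eq:corrected}
\end{align}
\end{definition}

The two sums use the same model evaluations, and their coefficients agree when $b(U)=2$. The coefficients in~\eqref{eq:corrected} are known from the theory of the Myerson value; see Section~\ref{sec:related}.

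\section{Properties}
\label{sec:properties}

We first state the L-Shapley bound and its optimality, then turn to C-Shapley, and finally describe the earlier arguments closest to ours.

\subsection{Approximation of Shapley value}

Following~\cite{chen}, we measure dependence given a random variable $W$ by the \emph{absolute conditional mutual information}
\begin{equation}\label{eq:ia}
I_a(X_i;X_V\mid W):=\E\left|\log\frac{p(X_i,X_V\mid W)}{p(X_i\mid W)\,p(X_V\mid W)}\right|
=\norm{\log p(X_i\mid X_V,W)-\log p(X_i\mid W)}.
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{chen}}]\label{thm:local}
Let $i\in S\subseteq N$. Assume that, for all $U\subseteq S\setminus\{i\}$ and $V\subseteq[d]\setminus S$,
\begin{equation}\label{eq:markov}
I_a(X_i;X_V\mid X_U,Y)\le\eps\qquad\text{and}\qquad I_a(X_i;X_V\mid X_U)\le\eps.
\end{equation}
Then
\[
\E\bigl|\hat\phi_X^k(i)-\phi_X(i)\bigr|\le4\eps.
\]
In particular, $\hat\phi_X^k(i)=\phi_X(i)$ almost surely if, for every $U\subseteq S\setminus\{i\}$, the feature $X_i$ is conditionally independent of $X_{[d]\setminus S}$ both given $X_U$ and given $(X_U,Y)$.
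\end{theorem}

The factor $4$ arises from two triangle inequalities. The next result shows that they can be nearly tight at the same time.

\begin{proposition}\label{prop:sharp}
For every $c<4$ there is an instance of Theorem~\ref{thm:local}, with binary features on a line graph, a binary response and $\eps>0$, in which $\E|\hat\phi_X^k(i)-\phi_X(i)|>c\,\eps$.
\end{proposition}

\subsection{Correcting the C-Shapley bound}

For a set $U$ of nodes, let $R(U)$ be the set of nodes that are neither in $U$ nor adjacent to it. Theorem~2 of~\cite{chen} adds the following hypothesis to those of Theorem~\ref{thm:local}: for every connected $U\subseteq S$ containing $i$ and every $V\subseteq R(U)$,
\begin{equation}\label{eq:markov2}
I_a(X_i;X_V\mid X_{U\setminus\{i\}},Y)\le\eps\qquad\text{and}\qquad I_a(X_i;X_V\mid X_{U\setminus\{i\}})\le\eps.
\end{equation}
It asserts that $\E|\tilde\phi_X^k(i)-\phi_X(i)|\le6\eps$.

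This assertion is false. As Zhang et al.~\cite[Appendix~F.2]{zhang} observed, the coefficients in~\eqref{eq:original} need not sum to one. To turn this into a counterexample, place independent fair bits on a line graph with $d\ge3$, let $i$ be an interior node, and take $Y=X_i$, $k=1$ and $S=N$. Conditions~\eqref{eq:markov} and~\eqref{eq:markov2} hold with $\eps=0$, and $\Delta(B)=\log2$ for every $B$. Hence $\phi_X(i)=\log 2$, whereas
\[
\tilde\phi_X^1(i)=\Bigl(\frac13+\frac1{12}+\frac1{12}+\frac1{30}\Bigr)\log2=\frac8{15}\log2 .
\]
The corrected estimate does satisfy the $6\eps$ bound on line graphs, the case addressed by the argument in~\cite{chen}. On arbitrary graphs we obtain a constant below $8$.

\begin{theorem}\label{thm:connected}
Let $i\in S\subseteq N$, assume~\eqref{eq:markov} and~\eqref{eq:markov2}, and let $D$ be the degree of $i$ in $G$. Then
\[
\E\bigl|\psi_X^k(i)-\phi_X(i)\bigr|\le\Bigl(8-\frac6{D+1}\Bigr)\eps,
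\]
which is at most $6\eps$ on a line graph. If $S=N$, the error is at most $4\eps$ on every graph.
\end{theorem}

\subsection{Connections with related work}
\label{sec:related}

\subsubsection{Summation-based proofs}

The proof in~\cite{chen} matches the weights of $\phi^{[d]}$ with those of $\phi^S$ through the identity
\[
\sum_{j=0}^n\binom nj\binom{n+s}{j+t}^{-1}=\frac{n+s+1}{s+1}\binom st^{-1}.
\]
Li et al.~\cite{li} use the same summation for a related score under exact conditional independence. Our proof does not use it. The intermediate estimate~\eqref{eq:trim} below does appear within the proof in~\cite{chen}. We reach it directly from the symmetry of pointwise mutual information, without expanding into joint probabilities. The averaged form of this link between marginal contributions and conditional mutual information is familiar from, for example, Covert et al.~\cite{covert}.

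\subsubsection{Permutation-based proofs}

The random-order description of the Shapley value is due to Shapley~\cite{shapley}. It underlies the sampling method of~\cite{strumbelj}, and is mentioned in~\cite{chen} as a computational aid. The argument closest to our second step is that of Yang et al.~\cite[Proposition~1]{yang}, who compare global and local data values along a common permutation. They assume a pointwise bound on the change in marginal contributions, additive over the players outside the neighborhood. Their statement therefore does not cover the information-theoretic condition~\eqref{eq:markov}, which holds only in expectation and concerns a set $S$ that may be smaller than $N$.

\subsubsection{Weights for connected sets}

The coefficients in~\eqref{eq:corrected}, and their derivation by counting orderings, come from the closed formula for the Myerson value~\cite{myerson}; see~\cite{skibski} and~\cite[Eq.~(19)]{tarkowski}. Zhang et al.~\cite{zhang} already proposed correcting the C-Shapley coefficients. What Theorem~\ref{thm:connected} adds is the error bound. We are not aware of an earlier statement of that bound or of Proposition~\ref{prop:sharp}.

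\section{Discussion}
\label{sec:discussion}

We have given a short proof of the L-Shapley bound and shown that its constant cannot be lowered. The Shapley value averages the contribution of a feature to its predecessors in a random ordering. L-Shapley keeps only the nearby predecessors, and corrected C-Shapley keeps only the nearby ones connected to the feature. Each error bound then follows by passing from one set to the other in a few steps, at a cost of $2\eps$ per step.

\appendix

\section{Proof of Theorems}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:local}}
\label{app:local}

Let $B\subseteq[d]\setminus\{i\}$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\Delta(B)=\E\Bigl[\log\frac{p(Y\mid X_B,X_i)}{p(Y\mid X_B)}\Bigm|X\Bigr]
=\E\bigl[\log p(X_i\mid X_B,Y)-\log p(X_i\mid X_B)\bigm|X\bigr].
\end{equation}
In view of~\eqref{eq:ia}, condition~\eqref{eq:markov} with $U=B\cap S$ and $V=B\setminus S$ says that each of the last two logarithms changes by at most $\eps$ in norm when $B$ is replaced by $B\cap S$. Conditional expectation does not increase the norm, so
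\begin{equation}\label{eq:trim}
\norm{\Delta(B)-\Delta(B\cap S)}\le2\eps.
\end{equation}

Order the features uniformly at random, let $A$ be the set of those preceding $i$, and let $\E_A$ denote the average over the ordering alone. Any set $T\ni i$ inherits a uniform ordering. Hence $A\cap T$ has uniform size in $\{0,\dots,|T|-1\}$ and, given its size, is a uniform subset of $T\setminus\{i\}$. Definition~\eqref{eq:shapley} thus reads $\phi^T=\E_A\,\Delta(A\cap T)$. Since $S\subseteq N$, inequality~\eqref{eq:trim} puts both $\Delta(A\cap N)$ and $\Delta(A)$ within $2\eps$ of $\Delta(A\cap S)$, for each value of $A$. Therefore
\[
\E\bigl|\hat\phi_X^k(i)-\phi_X(i)\bigr|=\bigl\lVert\phi^N-\phi^{[d]}\bigr\rVert\le\E_A\norm{\Delta(A\cap N)-\Delta(A)}\le4\eps .
\]
Under the stated conditional independences, \eqref{eq:markov} holds with $\eps=0$, which gives the last claim. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

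Fix $n\ge3$ and $q\in(0,1)$, and let $0<\delta\le q^2/2$. All $O(\cdot)$ terms are uniform over outcomes and subsets, with constants depending only on $q$.

\paragraph{Construction.}
Let $\sigma,Z,Y$ be independent, with $\sigma$ uniform on $\{\pm1\}$ and $Z,Y$ Bernoulli with mean $q$. Given these, let $\omega\in\{0,1\}^n$ be uniform among the strings of parity $Y$. Then draw $X_1\in\{\pm1\}$ according to
\[
p(X_1\mid\sigma,Z,Y,\omega)=\tfrac12\bigl(1+\delta X_1\sigma ZY/q^2\bigr).
\]
On the line graph with $3n+1$ nodes, put
\[
X=(X_1,\ \omega_1,\dots,\omega_n,\ \underbrace{\sigma,\dots,\sigma}_{n},\ \underbrace{Z,\dots,Z}_{n}).
\]
Take $i=1$, $k=2n$ and $S=\{1,\dots,n+1\}$, so that $N$ omits exactly the copies of $Z$. Note that $Y$ is a function of $X$, while every proper subvector of $\omega$ is independent of $Y$.

For $B\subseteq\{2,\dots,3n+1\}$, define the following variables:
\begin{itemize}
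\item $\sigma_B=\sigma$ if $B$ contains a copy of $\sigma$, and $\sigma_B=0$ otherwise;
\item $z_B=Z/q$ if $B$ contains a copy of $Z$, and $z_B=1$ otherwise;
\item $y_B=Y/q$ if $B$ contains every bit of $\omega$, and $y_B=1$ otherwise.
\end{itemize}
They are the conditional means of $\sigma$, $Z/q$ and $Y/q$ given $X_B$. Since $\sigma$, $Z$ and $(Y,\omega)$ are independent,
\begin{equation}\label{eq:example}
p(X_1\mid X_B,Y)=\tfrac12\bigl(1+\delta X_1\sigma_Bz_BY/q\bigr),\qquad
p(X_1\mid X_B)=\tfrac12\bigl(1+\delta X_1\sigma_Bz_By_B\bigr).
\end{equation}

\paragraph{The value of $\eps$.}
Both expressions in~\eqref{eq:example} equal $\frac12$ when $B\subseteq S$. Moreover, $\E[z_BY/q]=\E[z_By_B]=1$ for every $B$. By~\eqref{eq:ia} and $\log(1+t)=t+O(t^2)$, both quantities in~\eqref{eq:markov} equal $\delta+O(\delta^2)$ if $V$ contains a copy of $\sigma$, and vanish otherwise. The least admissible $\eps$ is therefore $\delta+O(\delta^2)$.

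\paragraph{The error.}
Because $Y$ is a function of $X$, equations~\eqref{eq:bayes} and~\eqref{eq:example} give
\[
\Delta(B)=\delta X_1\sigma_Bz_B(Y/q-y_B)+O(\delta^2).
\]
Let $A$ be as in Appendix~\ref{app:local}. Intersecting $A$ with $N$ leaves $\sigma_A$ and $y_A$ unchanged and replaces $z_A$ by $1$, so
\[
\Delta(A)-\Delta(A\cap N)=\delta X_1\sigma_A(z_A-1)(Y/q-y_A)+O(\delta^2).
\]
The leading term is $\delta X_1\sigma(Z/q-1)(Y/q-1)$ if $A$ contains a copy of $\sigma$, contains a copy of $Z$, and misses a bit of $\omega$. Otherwise it is zero. Each of these three requirements fails with probability $1/(n+1)$, so all hold with some probability $\rho_n\ge1-3/(n+1)$. Averaging over $A$, and using $\E|Z/q-1|=\E|Y/q-1|=2(1-q)$, we find
\[
\E\bigl|\hat\phi_X^k(i)-\phi_X(i)\bigr|=4\rho_n(1-q)^2\,\delta+O(\delta^2).
\]
Choose $n$ and $q$ so that $4\rho_n(1-q)^2>c$, and then take $\delta$ small. \qed

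\subsection{Proof of Theorem~\ref{thm:connected}}

For $B\subseteq[d]\setminus\{i\}$, let $K(B)$ be the set of nodes of $B$ joined to $i$ by a path inside $B\cup\{i\}$. The set $U=K(B)\cup\{i\}$ is connected, and $B\setminus K(B)\subseteq R(U)$. Applying~\eqref{eq:markov2} to the two logarithms in~\eqref{eq:bayes} gives
\begin{equation}\label{eq:trim2}
\norm{\Delta(B)-\Delta(K(B))}\le2\eps\qquad\text{whenever }K(B)\subseteq S.
\end{equation}

Let $A$ be as in Appendix~\ref{app:local}, and put $C=K(A\cap N)$. For $U\in\mathcal C$, we have $C=U\setminus\{i\}$ exactly when the other $|U|-1$ nodes of $U$ precede $i$ and the $b(U)$ nodes of $N\setminus U$ adjacent to $U$ follow $i$. The probability of this event is the coefficient in~\eqref{eq:corrected}. Hence $\psi_X^k(i)=\E_A\,\Delta(C)$, and
\[
\E\bigl|\psi_X^k(i)-\phi_X(i)\bigr|\le\E_A\norm{\Delta(A)-\Delta(C)}.
\]

The map $K$ is monotone and idempotent. Applying it to the inclusions $K(A\cap S)\subseteq C\cap S\subseteq A\cap S$ shows that $K(A\cap S)=K(C\cap S)$. Now consider the sequence of sets
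\[
A,\qquad A\cap S,\qquad K(A\cap S)=K(C\cap S),\qquad C\cap S,\qquad C.
\]
At each of the four steps, $\Delta$ changes by at most $2\eps$ in norm: the outer steps are covered by~\eqref{eq:trim}, and the inner ones by~\eqref{eq:trim2}. Thus $\norm{\Delta(A)-\Delta(C)}\le8\eps$ for every $A$. If $S=N$, the sequence reaches $C$ after two steps, which gives $4\eps$.

Finally, $i$ precedes all of its $D$ neighbors with probability $1/(D+1)$. On that event $C=K(A)=\emptyset$, and~\eqref{eq:trim2} gives $\norm{\Delta(A)-\Delta(C)}\le2\eps$. Averaging over $A$ yields the bound $8\eps-6\eps/(D+1)$. \qed

\end{document}
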